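\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathit{re}}
\newcommand{\U}{\mathit{ue}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Upf}{U^{\mathrm{pf}}_N}
\newcommand{\Una}{U^{\mathrm{na}}_N}
\newcommand{\Uexp}{U^{\mathrm{exp}}_N}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Scheduling and dimensioning of large energy stores under
long-memory Gaussian weather: the exact worst-case value of foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage is usually dimensioned by models which know the weather in
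advance, but it has to be operated without this knowledge. We determine
how much extra capacity this can require when the stores are large and
the weather varies on all timescales. The generation-demand balance is
a bounded function of a stationary Gaussian process whose covariance
decays like $t^{-\alpha}$, where $0<\alpha<1$. The stores have arbitrary
efficiencies and fixed power ratings, sufficient for peak demand and for
recharging on average, and their capacities tend to infinity in
proportion. We show that a forecast-free policy with exponential value
functions, given
\[
  K=\frac{\pi}{2}\left(\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\right)^{1/\alpha}
  <\frac{\pi}{2}
\]
times the capacity, makes expected unserved energy decay at least as
fast, on a logarithmic scale, as optimal scheduling with perfect
foresight. The constant does not depend on the number of stores, and it
is exact: for any smaller factor there is a system in which no policy
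without foresight achieves this. In the same limit, the choice of a
least-cost mix of technologies reduces to a convex programme with no
chronology, to within the factor $K$ in the cost of capacity.
\end{abstract}

\noindent\textbf{Notation}

\smallskip
\begin{tabular}{ll}
$S$ & set of stores\\
$E_i$, $P_i$, $Q_i$, $\eta_i$ & capacity, output power, input power and
  efficiency of store $i$\\
$s_i(t)$, $r_i(t)$ & level of store $i$, and change in that level, at time $t$\\
$\re(t)$, $\U(t)$ & residual energy at time $t$; unserved energy up to time $t$\\
$X_t$, $\alpha$, $\Lambda$ & weather process and its long-memory parameters
  (equation \eqref{eq:cov})\\
$N$, $e_i$ & scale parameter and scaled capacities, $E_i=Ne_i$\\
$h$, $D$, $G$ & least rates of depletion
  (equations \eqref{eq:h}, \eqref{eq:D}, \eqref{eq:G})\\
$I(e)$ & design-drought exponent (equation \eqref{eq:I})\\
$\Upf$, $\Una$ & least expected unserved energy with and without foresight\\
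$\Uexp$ & expected unserved energy under the exponential policy
\end{tabular}

\section{Introduction}

An electricity system supplied mainly by wind and solar generation needs
storage to cover shortfalls lasting from hours to years. No single
technology is cheapest over this range, so the system will contain stores
with very different capacities, power ratings and round-trip
efficiencies. Their dimensions are normally found from an optimisation
model in which the whole weather record is known at the outset. The
operator has no such \emph{foresight}, and a wrong choice of store may
leave energy in the wrong place when a drought arrives. We ask how much
extra capacity makes up for this, and which real-time policy should be
used.

Zachary \cite{Z} proposed that each store be given a marginal value
decaying exponentially with its own level, and that the stores be
dispatched in the resulting merit order. With decay parameters fitted to
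37 years of GB data, this came close to the performance of linear
programming with foresight, although in one example foresight allowed
the smaller of two stores to be nearly halved. The evidence was
numerical. It left open whether the policy remains good for other
fleets and other weather, how its parameters should be set without
looking at the record, and whether a policy using forecasts could
guarantee more.

Exact results are available in more restricted settings. Foresight has
no value for stores which only discharge \cite{CZ,ETA}, and in certain
cases with recharging at a common efficiency \cite{ZTECA}. The last of
these papers names the control and dimensioning of stores of unequal
efficiency, across multiple timescales, as an open problem. Li et al.\
\cite{LSPV} define a worst-case ``price of causality'' and compute it
for a class of lossless batteries. Hanser \cite{Hanser} shows
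numerically that the choice of dispatch rule can change unserved energy
several-fold.

The closest theory is that of queues sharing a randomly varying server.
When the states of the server are independent over time, the exponential
rule of \cite{SS} and related rules give the best possible decay rate
for the probability of overflow \cite{Stolyar,VL}. These proofs use the
fact that the large deviations cost of a path is an integral over time.
That property fails when there is variation on all timescales. The
standard model of such variation is \emph{long memory}, which was
introduced for reservoirs by Hurst \cite{Hurst} and has been fitted to
wind data \cite{HR}. For long-memory input, overflow asymptotics are
known for a single buffer \cite{Norros,DO}. We know of no corresponding
result on the optimal scheduling of heterogeneous stores.

We obtain such a result for weather driven by a long-memory Gaussian
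process, in the limit of large capacities with fixed and adequate power
ratings. The policy of \cite{Z}, with parameters which do not depend on
the weather, matches the decay rate of unserved energy under perfect
foresight when every capacity is multiplied by an explicit constant
$K<\pi/2$. No additional power or generation is needed, and $K$ depends
only on the memory parameter. Conversely, no policy without foresight
can guarantee a smaller constant for all systems. In this worst-case
sense the policy of \cite{Z} is optimal, and forecasts add nothing to it.

Several ingredients of the proofs come from elsewhere. Exponential
potential functions, and lower bounds built from nested sets of servers,
are standard in online load balancing \cite{AAFPW,ANR}. That the large
deviations of a strongly correlated Gaussian field occur through slow
shifts of its mean, at a cost given by potential theory, is the theme of
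\cite{BD}; see also \cite{AMS}. The new point is that the value of
foresight is determined by the ratio of two classical constants, the
sharp Hardy--Littlewood--Sobolev constant \cite{Lieb} and the equilibrium
energy of an interval \cite{PS}.

Section~\ref{sec:model} defines the model. Section~\ref{sec:policies}
analyses the exponential policy and gives the two main theorems.
Section~\ref{sec:dim} applies them to the choice of a mix of
technologies, and Section~\ref{sec:conc} discusses their scope. Proofs
are in the Appendix.

\section{Model}\label{sec:model}

We use the storage model of \cite{Z}. Time is discrete and $S$ is a
finite set of stores. Store $i$ has capacity $E_i>0$, output power
$P_i>0$, input power $Q_i>0$ and round-trip efficiency $\eta_i\in(0,1]$,
with losses counted on input. It is initially full, and
\begin{equation}\label{eq:dyn}
 s_i(t)=s_i(t-1)+r_i(t),\qquad 0\le s_i(t)\le E_i,\qquad
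 -P_i\le r_i(t)\le\eta_iQ_i .
\end{equation}
A change $r$ in its level draws the energy $\psi_i(r)=\max(r,r/\eta_i)$
from the system. If $\re(t)$ is the surplus of generation over demand,
the total unserved energy to time $T$ is
\[
 \U(T)=\sum_{t=1}^T\Big(\sum_{i\in S}\psi_i(r_i(t))-\re(t)\Big)^+ .
\]
Surplus may be spilled, and one store may charge another. (In \cite{Z} it
is also forbidden to overserve demand, or to create unserved energy at a
time of surplus. These restrictions can only strengthen our lower bounds
on unserved energy, and the schedules giving our upper bounds may be
taken to satisfy them.)

For $x\ge-\sum_iP_i$, let $\mathcal R(x)$ be the set of vectors $r$ with
$-P_i\le r_i\le\eta_iQ_i$ and $\sum_i\psi_i(r_i)\le x$. For a vector
$v\ge0$ of marginal values, the least loss of stored value with which
the residual energy $x$ can be managed is
\begin{equation}\label{eq:h}
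 h(v,x)=\min_{r\in\mathcal R(x)}(-v\cdot r)
 =\max_{p\ge0}\Big\{-px-\sum_{i\in S}
   \big[P_i(p-v_i)^++Q_i(\eta_iv_i-p)^+\big]\Big\}.
\end{equation}
The second form follows from linear programming duality. The maximum is
attained at $0$ or at one of the numbers $v_i$, $\eta_iv_i$, so $h$ is
continuous.

The \emph{weather} is a stationary centred Gaussian process $(X_t)$ in
$\R^d$. Its covariance $\Sigma(t)=\Ex X_tX_0^{\top}$ is such that
$\Sigma(0)$ is nonsingular and
\begin{equation}\label{eq:cov}
 t^{\alpha}\Sigma(t)\to\Lambda\Lambda^{\top}\quad\text{as }t\to\infty,
\end{equation}
for some $\alpha\in(0,1)$ and some matrix $\Lambda$. The Hurst parameter
is $1-\alpha/2$. The limit may be singular, so that some components have
short memory. The residual energy is
\[
 \re(t)=F_t(X_t),
\]
where each $F_t$ is bounded and continuous almost everywhere, and $F_t$
is periodic in $t$ with period $T_0$. This allows any bounded marginal
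distribution, nonlinear turbine curves, and a daily cycle.

The stores are assumed to satisfy two conditions. The first is that they
have enough power for peak demand:
\begin{equation}\label{eq:power}
 F_t\ge-\sum_{i\in S}P_i\quad\text{for all }t.
\end{equation}
Demand above the total output power is unserved under every policy, and
may be removed in advance by truncating $F_t$. For the second condition,
consider an \emph{anomaly} in which the mean of the weather is shifted by
$z\in\R^d$, and put
\begin{equation}\label{eq:D}
 D(v,z)=\frac1{T_0}\sum_{t=1}^{T_0}\Ex\,h\big(v,F_t(X_t+z)\big).
\end{equation}
This function is continuous. We require that
\begin{equation}\label{eq:stable}
 D(v,0)<0\quad\text{for all }v\ge0,\ v\ne0 .
\end{equation}
By the minimax theorem, this says that in normal weather some dispatch
makes every store gain energy on average.

We hold the weather, the power ratings and the efficiencies fixed. We put
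$E_i=Ne_i$, with $e_i>0$, and let the integer $N$ tend to infinity. The
stores are operated over a horizon $T_N$ satisfying
\begin{equation}\label{eq:horizon}
 T_N/N\to\infty,\qquad \log T_N=o(N^\alpha).
\end{equation}
Let $\Upf(e)$ be the least value of $\Ex\,\U(T_N)$ when the whole weather
path is known in advance. Let $\Una(e)$ be its infimum over
\emph{non-anticipatory} policies. We use this term in the wide sense: the
decision at time $t$ may depend on the law of the weather, on its entire
history to time $t$, and on independent randomisation. Any forecast
derived from these is therefore permitted.

\section{Nature of near-optimal policies}\label{sec:policies}

Section~\ref{sec:exp} gives a bound, valid on every weather path, for the
depletion of the stores under exponential value functions.
Section~\ref{sec:droughts} uses it to compare this policy with perfect
foresight. Section~\ref{sec:sharp} shows that the comparison cannot be
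improved by any other policy.

\subsection{The exponential policy}\label{sec:exp}

Fix $\beta>0$. At each time $t$ the \emph{exponential policy} sets
\begin{equation}\label{eq:v}
 v_i=\exp\big(-\beta s_i(t-1)/E_i\big),\qquad i\in S,
\end{equation}
and chooses any $r(t)$, subject to \eqref{eq:dyn}, which maximises
$v\cdot r(t)$ less the energy unserved at time $t$. This is the policy of
\cite{Z} with the parameters there set to $\lambda_i=\beta P_i/E_i$. It
uses only the current levels and the current residual energy.

Divide time into consecutive blocks of $b$ steps, and define the
\emph{depletion} of the $k$th block by
\begin{equation}\label{eq:delta}
 \delta_k=\max_{v\ge0,\ v\cdot E=1}\ \sum_{t=(k-1)b+1}^{kb}h(v,\re(t)).
\end{equation}
By the minimax theorem, $\delta_k$ is the least $\delta$ for which the
block can be managed, ignoring the constraints on levels, with a net fall
of at most $\delta E_i$ in each store $i$. It may be negative. The
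following result says that, under the exponential policy, depletions
accumulate no worse than additively.

\begin{proposition}\label{prop:path}
Let $\re(t)\ge-\sum_iP_i$ for $1\le t\le T$. Let $\theta>0$ and put
\[
 \kappa=\max_{i\in S}\frac{\max(P_i,\eta_iQ_i)}{E_i},\qquad
 \zeta=3b\beta\kappa^2+\kappa\exp(-\beta(\theta-\kappa)).
\]
Suppose that the sum of $\delta_k+b\zeta$ over any run of consecutive
blocks in $[1,T]$ is at most $M\ge0$, and that
\begin{equation}\label{eq:room}
 M+\theta+2b\kappa+\frac1\beta\log\frac{\sum_iE_i}{\min_iE_i}\le1 .
\end{equation}
Then $\U(T)=0$ under the exponential policy.
\end{proposition}

The policy itself does not involve $b$. From now on we take
$\beta=\beta_N$ with
\begin{equation}\label{eq:beta}
 \beta_N\to\infty,\qquad \beta_N/N\to0,
\end{equation}
for example $\beta_N=\sqrt N$, and write $\Uexp(e)$ for the resulting
value of $\Ex\,\U(T_N)$. Clearly $\Upf\le\Una\le\Uexp$.

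\subsection{Design droughts}\label{sec:droughts}

Define the constants
\begin{equation}\label{eq:AW}
 A=\pi^{\alpha-1/2}\,
   \frac{\Gamma(\frac{1-\alpha}2)}{\Gamma(1-\frac\alpha2)},\qquad
 W=\frac{2^\alpha}{\sqrt\pi}\,
   \Gamma\Big(\frac{1-\alpha}2\Big)\Gamma\Big(1+\frac\alpha2\Big).
\end{equation}
By Euler's reflection formula,
\begin{equation}\label{eq:K}
 K:=\Big(\frac AW\Big)^{1/\alpha}
 =\frac\pi2\left(\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\right)^{1/\alpha}.
\end{equation}

A \emph{design drought} is a period during which the anomaly has a
constant value $z=\Lambda u$. Put
\begin{equation}\label{eq:G}
 G(z)=\max_{v\ge0,\ v\cdot e=1}D(v,z).
\end{equation}
If $G(z)>0$, full stores can withstand this drought for about $N/G(z)$
steps. The cheapest way to hold the anomaly at $\Lambda u$ for $\tau N$
steps has large deviations cost $N^\alpha|u|^2\tau^\alpha/(2W)$, where
$u$ is taken of least norm. This suggests the exponent
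\begin{equation}\label{eq:I}
 I(e)=\inf\Big\{\frac{|u|^2}{2W\,G(\Lambda u)^{\alpha}}\ :\
        G(\Lambda u)>0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Since $G$ is bounded and continuous,
\eqref{eq:stable} implies that $I(e)>0$. Also $I(ce)=c^\alpha I(e)$ for
$c>0$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model} and \eqref{eq:beta},
\begin{equation}\label{eq:main}
 K^{-\alpha}I(e)\ \le\ \liminf_{N\to\infty}\frac{-\log\Uexp(e)}{N^\alpha}
 \ \le\ \limsup_{N\to\infty}\frac{-\log\Upf(e)}{N^\alpha}\ \le\ I(e).
\end{equation}
The last inequality does not require \eqref{eq:stable}.
\end{theorem}

The last inequality holds because foresight cannot save a fleet from a
design drought which lasts too long. For the first, Proposition~\ref{prop:path}
shows that an anomaly $\Lambda u(x)$, varying with scaled time $x$, can
defeat the exponential policy only if $\int G(\Lambda u(x))\,dx\ge1$. By
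\eqref{eq:I} this forces $\int|u(x)|^{2/\alpha}\,dx$ to be large. The
sharp Hardy--Littlewood--Sobolev inequality then gives the least possible
cost of such an anomaly. The fleet enters this calculation only through
the number $I(e)$, which is why $K$ is universal.

The scaling of $I$ gives the following immediate consequence.

\begin{corollary}\label{cor:price}
Under the same assumptions,
\[
 \liminf_{N\to\infty}\frac{-\log\Uexp(Ke)}{N^\alpha}\ \ge\
 \limsup_{N\to\infty}\frac{-\log\Upf(e)}{N^\alpha}.
\]
If $I(e)<\infty$, then $\Uexp(K'e)/\Upf(e)\to0$ for every $K'>K$.
\end{corollary}

For Hurst parameters $0.6$, $0.7$, $0.8$ and $0.9$, the values of $K$ are
$1.11$, $1.22$, $1.33$ and $1.45$. For Hurst parameter $3/4$ we have
$K=4/\pi$. The constant tends to $1$ as the Hurst parameter tends to
$1/2$, and to $\pi/2$ as it tends to $1$.

\subsection{Non-anticipatory policies}\label{sec:sharp}

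Weather with long memory is partly predictable, and the exponential policy
makes no attempt to predict it. Nevertheless its guarantee is the best
possible.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<1$ and $0<K'<K$. There are a weather model with parameter
$\alpha$ and a set of stores, satisfying the assumptions of
Section~\ref{sec:model}, such that
\[
 \limsup_{N\to\infty}\frac{-\log\Una(K'e)}{N^\alpha}\ <\
 \liminf_{N\to\infty}\frac{-\log\Upf(e)}{N^\alpha}.
\]
In particular $\Upf(e)/\Una(K'e)\to0$.
\end{theorem}

In the construction, a drought builds up and dies away along a profile
which is nearly extremal for the Hardy--Littlewood--Sobolev inequality.
Its successive phases draw on smaller and smaller groups of stores. With
foresight, each phase is served by stores which will not be needed later.
Without it, the operator cannot tell which these are, and the depletions
of the phases add up. The construction uses many stores, with widely
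spread power ratings and a very low common efficiency. It identifies the
worst case, and does not suggest that the worst case is typical.

\section{Application to storage dimensioning}\label{sec:dim}

Let $S$ now be a finite set of technologies with given efficiencies. A
\emph{design} consists of positive numbers $(e_i,P_i,Q_i)$, $i\in S$, and
an amount $g\ge0$ of firm generation, which is added to $\re(t)$. Its cost
is
\[
 c^gg+\sum_{i\in S}\big(c_i^Ee_i+c_i^PP_i+c_i^QQ_i\big),
\]
where all the coefficients are positive. The reliability standard is
$\Ex\,\U(T_N)\le\exp(-N^\alpha)$. A unit of capacity costs $c_i^E/N$, so
that capacity, power and generation all contribute to the cost in the
limit. Let $\mathcal C_N^{\mathrm{pf}}$, $\mathcal C_N^{\mathrm{na}}$ and
$\mathcal C_N^{\mathrm{exp}}$ be the infimal costs of meeting the standard
with perfect foresight, with a non-anticipatory policy, and with the
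exponential policy.

Say that a design \emph{passes the design droughts} if $F_t+g$ satisfies
\eqref{eq:power} almost everywhere and, with $D$ computed from $F_t+g$,
\begin{equation}\label{eq:pass}
 D(v,\Lambda u)\le\Big(\frac{|u|^2}{2W}\Big)^{1/\alpha}v\cdot e
 \qquad\text{for all }u\text{ and all }v\ge0 .
\end{equation}
By \eqref{eq:h} these constraints are convex in the design. They involve
only $\alpha$, $\Lambda$ and the marginal distributions of residual energy
under shifted weather. Let $\mathcal C(\theta)$ be the infimal cost of a
design which passes, when each $c_i^E$ is multiplied by $\theta$.

\begin{corollary}\label{cor:dim}
For the weather model of Section~\ref{sec:model}, under
\eqref{eq:horizon} and \eqref{eq:beta},
\[
 \mathcal C(1)\le\liminf_{N\to\infty}\mathcal C_N^{\mathrm{pf}}
 \le\limsup_{N\to\infty}\mathcal C_N^{\mathrm{na}}
 \le\limsup_{N\to\infty}\mathcal C_N^{\mathrm{exp}}
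 \le\mathcal C(K)\le K\,\mathcal C(1).
\]
\end{corollary}

The resulting procedure is to solve the convex programme, multiply the
capacities by $K$, allow an arbitrarily small margin in each dimension,
and operate the stores by \eqref{eq:v}. Efficiencies, power ratings and
cross-charging are treated exactly. The safety factor applies to capacity
alone.

\begin{example}
\emph{A single store.} Here $h(1,x)=(-x)^+-\eta\min(x^+,Q)$, so that
$D(1,z)$ is the mean net drain on the store under the anomaly $z$.
Condition \eqref{eq:pass} says that the capacity must cover this drain,
for $z=\Lambda u$, over $N(2W/|u|^2)^{1/\alpha}$ steps. Thus the store is
tested against a whole family of droughts, from the short and severe to
the long and mild.
\end{example}

\begin{example}
\emph{A long store with efficiency $0.4$ and a medium store with
efficiency $0.7$.} These are the hydrogen and compressed air stores of
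\cite{Z}. On any cone in which the order of the numbers $v_i$ and
$\eta_iv_i$ is fixed, the two forms of \eqref{eq:h} show that
$h(\cdot,x)$ is both concave and convex, and hence linear. It is
therefore enough to impose \eqref{eq:pass} for the six ratios
\[
 v_{\mathrm{medium}}/v_{\mathrm{long}}\in\{0,\ 2/5,\ 4/7,\ 1,\ 10/7,\ \infty\}.
\]
For each anomaly the joint operation of the two stores, including their
sharing of power, is then described by six inequalities.
\end{example}

\section{Conclusions}\label{sec:conc}

For large stores and long-memory Gaussian weather, the worst-case value of
foresight is exactly the factor $K$ of \eqref{eq:K} in capacity. It does
not grow with the number of stores or with the differences between them.
The guarantee is attained by separable exponential value functions whose
parameters need not be estimated from data, and the dimensions can be
chosen to the same accuracy without a chronological model.

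The theorems are asymptotic and concern the logarithm of unserved energy.
Every store is taken to be large relative to the period $T_0$. A seasonal
cycle comparable with the size of a store is therefore not covered, and we
make no numerical claim about GB. All capacities are multiplied by the
same factor, so there is no conflict with the finding in \cite{Z} that
foresight may nearly halve one small store.

We have not determined the value of foresight for an individual system,
beyond showing that it is at most $K$. It would be useful to know how much
smaller the worst case is for two or three stores of realistic efficiency,
and what replaces $K$ when the covariance does not follow a power law.

\appendix
\section{Proofs}

Put $q=2/\alpha$ and $q'=2/(2-\alpha)$, which are conjugate exponents. For
a function $\mu\ge0$ on $\R$, define its potential and its energy by
\[
 V_\mu(x)=\int|x-y|^{-\alpha}\mu(y)\,dy,\qquad
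 \En(\mu)=\int V_\mu(x)\mu(x)\,dx .
\]
We use the following three published results.
\begin{enumerate}
\item[(i)] (Lieb \cite{Lieb}.) $\En(\mu)\le A\|\mu\|_{q'}^2$, and the
constant $A$ of \eqref{eq:AW} is best possible.
\item[(ii)] (P\'olya and Szeg\H{o} \cite{PS}.) For $0\le x\le1$,
\[
 \int_0^1|x-y|^{-\alpha}(y(1-y))^{(\alpha-1)/2}\,dy=\pi/\cos(\pi\alpha/2).
\]
Hence, by the reflection and duplication formulae, the probability density
$\mu_*$ on $[0,1]$ proportional to $(y(1-y))^{(\alpha-1)/2}$ satisfies
$V_{\mu_*}=W$ on $[0,1]$, and $\En(\mu_*)=W$.
\item[(iii)] (Borell \cite{Borell}.) If a closed set has standard Gaussian
measure at least $1/2$, then the set of points within distance $\rho$ of
it has measure at least $1-\exp(-\rho^2/2)$.
\end{enumerate}

We also use the following inequality. If $0\le v_i\le1$ for all $i$, then
under any policy, and for $t_1<t_2$,
\begin{equation}\label{eq:basic}
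 \U(t_2)-\U(t_1)+v\cdot\big(s(t_1)-s(t_2)\big)\ \ge\
 \sum_{t=t_1+1}^{t_2}h(v,\re(t)).
\end{equation}
To see this, note that each $\psi_i$ has slope at least $1$. By
\eqref{eq:power}, $r(t)$ can therefore be brought into
$\mathcal R(\re(t))$ by lowering its components by a total amount no
greater than the energy unserved at time $t$. This proves
\eqref{eq:basic} for a single step, and we sum over steps. Note also that
the energy unserved in one step is bounded, uniformly in $N$ and in the
policy.

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Put $y_i=1-s_i/E_i$ and $\pi_i=E_i/\sum_jE_j$, and define
\[
 \Phi=\frac1\beta\log\sum_i\pi_i\exp(\beta y_i),\qquad
 w_i=\pi_i\exp(\beta(y_i-\Phi)),\qquad \hat v_i=w_i/E_i .
\]
Then $w$ is a probability vector, $\hat v\cdot E=1$, and $\hat v$ is a
positive multiple of the vector \eqref{eq:v}. Initially $\Phi=0$. In one
step each $y_i$, and hence $\Phi$, changes by at most $\kappa$. Further,
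\begin{equation}\label{eq:max}
 \max_iy_i\le\Phi+\frac1\beta\log\frac{\sum_iE_i}{\min_iE_i}.
\end{equation}

Consider a step, with residual energy $x$, which begins with
$y_i\le1-\kappa$ for all $i$. Then $s_i\ge P_i$ and $v_i<1$. If any energy
were unserved, some $r_i$ would exceed $-P_i$, and lowering it slightly
would improve the objective of the policy. So no energy is unserved.

Let $r^*$ attain $h(\hat v,x)$ and put $\tilde r_i=\min(r_i^*,E_i-s_i)$.
The vector $\tilde r$ is available to the policy and leaves nothing
unserved, so the chosen vector $r$ has $\hat v\cdot r\ge\hat v\cdot\tilde r$.
We have $\tilde r_i\ne r_i^*$ only if $y_i<\kappa$, and the difference is
then at most $\kappa E_i$. Hence
\[
 -\hat v\cdot r\le h(\hat v,x)+\kappa\sum_{i:\,y_i<\kappa}w_i
 \le h(\hat v,x)+\kappa\exp(\beta(\kappa-\Phi)).
\]
By Hoeffding's lemma, the increase in $\Phi$ over the step is
\[
 \frac1\beta\log\sum_iw_i\exp(-\beta r_i/E_i)
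 \le-\hat v\cdot r+\frac{\beta\kappa^2}2 .
\]
The map $y\mapsto w$ is $2\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$,
and $h(\hat v,x)$ is $\kappa$-Lipschitz in $w\in\ell_1$. Replacing $\hat v$
by its value at the start of the current block therefore changes
$h(\hat v,x)$ by at most $2b\beta\kappa^2$. It follows that $\Phi$
increases by at most $\delta_k+b\zeta$ over the $k$th block, provided that
each step of the block begins with $\Phi>\theta$ and
$\max_iy_i\le1-\kappa$.

We now show by induction that $\max_iy_i\le1-\kappa$ at all times
$t\le T$. This holds at time $0$ by \eqref{eq:room}. Suppose that it holds
before time $t$, and let $t_0\le t$ be the last time at which
$\Phi\le\theta$. The steps $t_0+2,\dots,t$ all begin with $\Phi>\theta$.
They consist of a run of complete blocks, possibly empty, and at most
$2(b-1)$ other steps. Thus $\Phi(t)\le\theta+(2b-1)\kappa+M$, and
\eqref{eq:room} and \eqref{eq:max} complete the induction. Hence no energy
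is unserved in any step.
\end{proof}

In the next two lemmas $(X_t)$ is any stationary centred Gaussian process
satisfying \eqref{eq:cov}, and $\Sigma(0)$ may be singular. Since its
covariance tends to zero, the process is mixing. For a function $\phi$ put
$\bar\phi(z)=\Ex\,\phi(X_0+z)$. Given $\rho>0$ and an integer $T\ge1$, put
\[
 L=\rho^q+T,\qquad\text{so that }\rho\le L^{\alpha/2}.
\]
A sequence $f_1,\dots,f_T$ in $\R^d$ is \emph{$\rho$-admissible} if, for
all vectors $p_1,\dots,p_T$,
\begin{equation}\label{eq:adm}
 \sum_tp_t\cdot f_t\le\rho\,\Big(\Var\sum_tp_t\cdot X_t\Big)^{1/2}.
\end{equation}
We say that a statement holds \emph{typically} if there is a $\rho_0$ such
that, for all $\rho\ge\rho_0$ and all $T\ge1$, it holds with probability at
least $1-\exp(-\rho^2/2)$. Terms written $o(L)$ or $o(L^{2-\alpha})$ are of
this order as $\rho\to\infty$, uniformly in $T$.

\begin{lemma}\label{lem:shift}
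Let $\phi$ be bounded and Lipschitz, and let $\eps>0$. Then typically there
is a $\rho$-admissible sequence $f$ such that
\[
 \sum_{t=1}^T\phi(X_t)\le\sum_{t=1}^T\bar\phi(f_t)+\eps L .
\]
\end{lemma}

\begin{proof}
For $y\in(\R^d)^\ell$ put
\[
 \Delta(y)=\sup_z\Big(\sum_{j=1}^\ell\phi(y_j+z)-\ell\bar\phi(z)
            -\ell\eps|z|\Big)^+ .
\]
Only the values $|z|\le2\|\phi\|_\infty/\eps$ contribute. Applying the
ergodic theorem on a fine finite net of these values, we may fix $\ell$
such that $\Ex\Delta(X_1,\dots,X_\ell)\le\eps\ell$. Divide $[1,T]$ into
intervals of length $\ell$ and a shorter remainder. Let $\mathcal A$ be the
closed set of paths $y$ for which the sum of $\Delta$ over these intervals
is at most $2\eps T$. By Markov's inequality it has probability at least
$1/2$.

Write $(X_1,\dots,X_T)$ as a linear image of a standard Gaussian vector. By
(iii), with probability at least $1-\exp(-\rho^2/2)$ we have $X=y+f$, where
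$y\in\mathcal A$ and $f$ is the image of a vector of length at most $\rho$.
By the Cauchy--Schwarz inequality $f$ is $\rho$-admissible. In each interval
use the definition of $\Delta$ with $z=f_s$, and average over $s$ in that
interval. This gives
\[
 \sum_t\phi(X_t)\le\sum_t\bar\phi(f_t)+2\eps T+\eps\sum_t|f_t|
 +\ell\operatorname{Lip}(\phi)\sum_{t<T}|f_{t+1}-f_t|+2\ell\|\phi\|_\infty .
\]
Taking unit vectors $p_t$ in \eqref{eq:adm} gives
$\sum_t|f_t|\le\rho\,(\sum_{s,t\le T}\|\Sigma(t-s)\|)^{1/2}\le c_1L$, where
$c_1$ depends only on the process. The increments $X_{t+1}-X_t$ have
covariance $2\Sigma(j)-\Sigma(j-1)-\Sigma(j+1)=o(|j|^{-\alpha})$ at lag
$j$, so the same argument gives $\sum_t|f_{t+1}-f_t|=o(L)$. The total error
is thus $(2+c_1)\eps L+o(L)$ at most, and $\eps$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Let $\phi$ be bounded and, for each $z$, almost surely
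continuous at $X_0+z$. Suppose that $\bar\phi(\Lambda u)\le c|u|^q$ for all
$u$, where $c>0$. Then typically
\[
 \sum_{t=1}^T\phi(X_t)\le c\,(A\rho^2)^{1/\alpha}+\eps L .
\]
\item[(b)] Let $d=1$, $\Lambda=\sigma>0$ and $0<z<z'$. Then typically
\[
 \#\{t\le T:X_t\ge z'\}\le(W\sigma^2\rho^2/z^2)^{1/\alpha}
 +T\,\Prb(X_0\ge z'-z)+\eps L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $c'$ such that $\sup_{a\ge0}(ax-c'a^{q'})=cx^q$ for $x\ge0$. For
$M\ge1$ put
\[
 \phi_M(x)=\sup_{x'}\big(\phi(x')-M|x-x'|\big),\qquad
 \Psi_M(z)=\max_{|p|\le M}\big(p\cdot z-c'|\Lambda^{\top}p|^{q'}\big).
\]
Each $\phi_M$ is a bounded Lipschitz majorant of $\phi$, and
$\bar\phi_M\downarrow\bar\phi$ as $M\to\infty$. Also $\Psi_M(z)$ increases
to $\inf\{c|u|^q:\Lambda u=z\}$, which is at least $\bar\phi(z)$, and
$\Psi_1(z)\to\infty$ as $|z|\to\infty$. The sets
$\{\bar\phi_M\ge\Psi_M+\eps\}$ are therefore compact and decreasing, with
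empty intersection. Fix $M$ such that $\bar\phi_M<\Psi_M+\eps$ everywhere.

Let $f$ be $\rho$-admissible, let $p_t$ attain $\Psi_M(f_t)$, and put
$a_t=|\Lambda^{\top}p_t|$. Let
$k(j)=\int_0^1\int_0^1|j+x-y|^{-\alpha}\,dx\,dy$. Then
$\Sigma(j)=k(j)\Lambda\Lambda^{\top}+o(|j|^{-\alpha})$ as $|j|\to\infty$.
Applying (i) to the step function with values $a_t$ gives
\[
 \Var\sum_tp_t\cdot X_t\le\sum_{s,t}k(t-s)a_sa_t+o(L^{2-\alpha})
 \le A\|a\|_{q'}^2+o(L^{2-\alpha}).
\]
Hence, by \eqref{eq:adm},
\[
 \sum_t\Psi_M(f_t)\le\rho\sqrt A\,\|a\|_{q'}-c'\|a\|_{q'}^{q'}+o(L)
 \le c\,(A\rho^2)^{1/\alpha}+o(L).
\]
The result follows from Lemma~\ref{lem:shift} applied to $\phi_M$, since
$\eps$ is arbitrary.

(b) Choose an increasing Lipschitz function $\phi$ with
$\mathbf 1_{[z',\infty)}\le\phi\le1$ and
$\bar\phi(z)\le\Prb(X_0\ge z'-z)+\eps$. By Lemma~\ref{lem:shift} it is
enough to bound the number $k$ of times $t_1<\dots<t_k$ at which a
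$\rho$-admissible sequence exceeds $z$. Let $p_{t_j}$ be the $\mu_*$-mass
of $[(j-1)/k,j/k]$, and let $p_t=0$ at other times.

Given $\eps'>0$, choose $j_0$ such that
$\Sigma(t)\le(\sigma^2+\eps')(|t|+1)^{-\alpha}$ for $|t|\ge j_0$. If $x$
and $y$ lie in the $i$th and $j$th subintervals, then
$|t_i-t_j|+1\ge|i-j|+1\ge k|x-y|$. By (ii), the pairs with $|i-j|\ge j_0$
therefore contribute at most $(\sigma^2+\eps')Wk^{-\alpha}$ to
$\Var\sum_tp_tX_t$. The remaining pairs contribute at most
\[
 \Sigma(0)\Big(\frac{j_0}k\Big)^{\alpha}
 \iint_{|x-y|\le j_0/k}|x-y|^{-\alpha}\mu_*(x)\mu_*(y)\,dx\,dy ,
\]
and the double integral tends to zero as $k\to\infty$. Thus
\eqref{eq:adm} gives $z^2\le\rho^2(\sigma^2+2\eps')Wk^{-\alpha}$ whenever
$k$ exceeds a constant depending on $\eps'$. Since $\eps'$ is arbitrary,
$k\le(W\sigma^2\rho^2/z^2)^{1/\alpha}+o(L)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $Z$ be a centred normal variable, and let $\tilde\Prb$ have density
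$\exp(Z-\frac12\Var Z)$ with respect to $\Prb$.
\begin{enumerate}
\item[(a)] If $0\le Y\le c_2N$ and $\tilde\Ex Y\ge c_1N$, where $c_1>0$,
then
\[
 \Ex Y\ge c_3N\exp\big(-\tfrac12\Var Z-c_4\sqrt{\Var Z}\big),
\]
where $c_3,c_4>0$ depend only on $c_1$ and $c_2$.
\item[(b)] Let $\mu\ge0$ be continuous on $[0,\Theta]$ and zero elsewhere,
let $w\in\R^d$, and let
$Z=N^{\alpha-1}\sum_{1\le s\le\Theta N}\mu(s/N)\,w\cdot X_s$. Under
$\tilde\Prb$ the weather has its original law shifted by a deterministic
sequence $f$. As $N\to\infty$,
\[
 \max_{1\le t\le\Theta N}\big|f_t-V_\mu(t/N)\Lambda\Lambda^{\top}w\big|\to0,
 \qquad N^{-\alpha}\Var Z\to\En(\mu)\,|\Lambda^{\top}w|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\tilde\Prb(Y\ge c_1N/2)\ge c_1/(2c_2)$. Under $\tilde\Prb$,
both the mean and the variance of $Z$ equal $\Var Z$. By Chebyshev's
inequality, for a suitable $c_4$ the event on which $Y\ge c_1N/2$ and
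$Z\le\Var Z+c_4\sqrt{\Var Z}$ has $\tilde\Prb$-probability at least
$c_1/(4c_2)$. Now restrict
$\Ex Y=\tilde\Ex[Y\exp(-Z+\frac12\Var Z)]$ to this event.

(b) The shift is
$f_t=\Ex X_tZ=N^{\alpha-1}\sum_s\mu(s/N)\Sigma(t-s)w$. For $\eps>0$, the
terms with $|t-s|\le\eps N$ contribute $O(\eps^{1-\alpha})$ for large $N$.
By \eqref{eq:cov}, the others form asymptotically a Riemann sum with a
bounded integrand. This gives the first limit. The second follows since
$\Var Z=N^{\alpha-1}\sum_t\mu(t/N)\,w\cdot f_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The middle inequality of \eqref{eq:main} holds since $\Upf\le\Uexp$.

\emph{The last inequality.} Take $u$ with $G(\Lambda u)>0$, and take
$\tau>1/G(\Lambda u)$. Projecting $u$ onto the range of $\Lambda^{\top}$
preserves $\Lambda u$ and does not increase $|u|$, so we may assume that
$u=\Lambda^{\top}w$. There is a $v\ge0$ with
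$\tau D(v,\Lambda u)>v\cdot e$, and by homogeneity we may take
$\max_iv_i\le1$. For $j\ge1$ define on $[0,\tau]$ the continuous function
\[
 \mu(x)=\min\big(j,\ \tau^{\alpha-1}\mu_*(x/\tau)/W\big).
\]
By (ii), $\En(\mu)\le\tau^\alpha/W$, and $V_\mu\uparrow1$ on $[0,\tau]$ as
$j\to\infty$. By bounded convergence we may fix $j$ such that
\[
 \int_0^\tau D\big(v,V_\mu(x)\Lambda u\big)\,dx>v\cdot e .
\]
Apply Lemma~\ref{lem:tilt}(b) with $\Theta=\tau$. Each function
$z\mapsto\Ex\,h(v,F_t(X_t+z))$ is continuous, as is $V_\mu$, so
$N^{-1}\sum_{t\le\tau N}\tilde\Ex\,h(v,\re(t))$ converges to the above
integral. By \eqref{eq:basic}, there is a $c_1>0$ such that
$\tilde\Ex\,\U(\lfloor\tau N\rfloor)\ge c_1N$ for large $N$ under every
policy, with or without foresight. Since $T_N\ge\tau N$ for large $N$,
Lemma~\ref{lem:tilt}(a) gives
\[
 \limsup_{N\to\infty}\frac{-\log\Upf(e)}{N^\alpha}
 \le\frac{|u|^2\tau^\alpha}{2W}.
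\]
Now let $\tau\downarrow1/G(\Lambda u)$ and take the infimum over $u$.

\emph{The first inequality.} Fix $0<J<K^{-\alpha}I(e)$. By \eqref{eq:I},
$G(\Lambda u)\le c_0|u|^q$ for all $u$, where $c_0=(2WI(e))^{-1/\alpha}$.
By \eqref{eq:K}, $c_0(2AJ)^{1/\alpha}<1$. Fix $c>c_0$ with
$c(2AJ)^{1/\alpha}<1$. Since $G$ is continuous and $G(0)<0$, there is an
$\eps_1>0$ such that
\[
 G(\Lambda u)+3\eps_1\le c|u|^q\quad\text{for all }u .
\]

For $b$ a multiple of $T_0$, define
\[
 \phi_b(x_1,\dots,x_b)=\max_{v\ge0,\ v\cdot e=1}\sum_{t=1}^bh(v,F_t(x_t)),
 \qquad G_b(z)=\frac1b\,\Ex\,\phi_b(X_1+z,\dots,X_b+z).
\]
The functions $G_b$ are continuous and uniformly bounded. By the ergodic
theorem, and since $h$ is uniformly Lipschitz in $v$, they converge
pointwise to $G$. By subadditivity they decrease along the sequence
$b=2^jT_0$. By Dini's theorem the convergence along this sequence is
uniform on compact sets. We may therefore fix $b$ such that
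\begin{equation}\label{eq:Gb}
 G_b(\Lambda u)+2\eps_1\le c|u|^q\quad\text{for all }u .
\end{equation}

The blocks $\hat X_k=(X_{(k-1)b+1},\dots,X_{kb})$ form a stationary
Gaussian process. It satisfies \eqref{eq:cov} with the matrix
$\hat\Lambda$ formed by stacking $b$ copies of $b^{-\alpha/2}\Lambda$. The
depletions \eqref{eq:delta} are given by $N\delta_k=\phi_b(\hat X_k)$. The
function $\phi=\phi_b+2b\eps_1$ is almost surely continuous at any fixed
shift of $\hat X_0$, because each $X_t$ has a density. By \eqref{eq:Gb},
\[
 \bar\phi(\hat\Lambda u)=b\,\big(G_b(b^{-\alpha/2}\Lambda u)+2\eps_1\big)
 \le bc\,|b^{-\alpha/2}u|^q=c|u|^q .
\]
Choose $0<\eps\le b\eps_1$ so small that
$M:=c(2AJ)^{1/\alpha}+\eps(2J)^{1/\alpha}<1$. Apply
Lemma~\ref{lem:upper}(a), with $\rho^2=2JN^\alpha$, to each run of
consecutive blocks in $[1,T_N]$. For large $N$, except on an event of
probability at most $T_N^2\exp(-JN^\alpha)$, every such run satisfies
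\[
 \sum_k\big(\delta_k+b\eps_1/N\big)\le M .
\]
Take $\theta=(1-M)/2$ in Proposition~\ref{prop:path}. Since
$\kappa=O(1/N)$, it follows from \eqref{eq:beta} that $N\zeta\to0$ and that
\eqref{eq:room} holds for large $N$. So no energy is unserved outside the
exceptional event, and $\Uexp(e)=O(T_N^3\exp(-JN^\alpha))$. The result
follows from \eqref{eq:horizon} on letting $J\uparrow K^{-\alpha}I(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The constants are chosen in the order in which they appear, except that the
noise level $\sigma$ is chosen last. We then let $N\to\infty$.

\emph{1. The shape of the drought.} Put $\tau(z)=W^{1/\alpha}z^{-q}$.
Continuous functions of compact support are dense in $L^{q'}$. By (i),
there is thus a continuous $\mu\ge0$ on some interval $[0,\Theta]$ such
that $\En(\mu)<1$, while both $\En(\mu)$ and
$\En(\mu)/(A\|\mu\|_{q'}^2)$ are as close to $1$ as we please. H\"older's
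inequality gives $\int_0^\Theta V_\mu^q\ge(\En(\mu)/\|\mu\|_{q'})^q$, and
the right side is then close to $A^{1/\alpha}$. Hence we may arrange that
$\int_0^\Theta dx/\tau(V_\mu(x))>K'$.

Since $V_\mu$ is continuous and positive, there are points
$0=x_0<\dots<x_m=\Theta$, numbers $0<z_k<z_k'<\min_{[x_{k-1},x_k]}V_\mu$
and an $\eps\in(0,1/5)$ such that
\begin{equation}\label{eq:gamma}
 (1-\eps)\sum_{k=1}^m\gamma_k(x_k-x_{k-1})>K',\qquad\text{where }
 \gamma_k=\frac{1-5\eps}{\tau(z_k)} .
\end{equation}

\emph{2. The stores.} Fix an integer $B\ge1/\eps$. Let $S=\{1,\dots,n\}$
with $n=B^{m-1}$, and let $e_i=1$ for all $i$. For $1\le k\le m$, divide
$S$ into consecutive intervals of $B^{m-k}$ stores, called the
\emph{groups of level $k$}. Let $n'$ be the total number of groups. For a
large number $M\ge2$ put
\[
 \eta_i=\eta=M^{-n-1},\qquad P_i=M^i,\qquad \eta Q_i=M^{(n+1)i}.
\]
For a group $C=\{i_0,\dots,i_1\}$ of level $k$, put $w_C=|C|\gamma_k$. Let
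$\nu_C$ be the distribution of residual energy which gives
\begin{itemize}
\item[-] a deficit of $P_{i_0}+\sum_{i>i_1}P_i$ with probability
 $p_C^-=w_CM^{-i_0}$;
\item[-] a surplus of $\sum_{i\in S}Q_i$ with probability
 $p_C^+=w_CM^{-(n+1)i_1-1}$;
\item[-] the value zero otherwise.
\end{itemize}
The deficit can be met by running the stores $i>i_1$ at full power and
dividing the remainder $P_{i_0}$ in any way among the stores of $C$. The
former stores recover their energy on average, since
\begin{equation}\label{eq:recover}
 p_C^+\eta Q_i\ge w_CM^n\ge p_C^-P_i\qquad\text{for }i>i_1 .
\end{equation}

On the other hand, the drain on $C$ cannot be avoided. In the three cases
above, $h(\mathbf 1_C,x)$ is at least $P_{i_0}-\sum_{i<i_0}P_i$, at least
$-\eta\sum_{i\le i_1}Q_i$, and at least $-\eta\sum_{i\in S}P_i$
respectively. Its mean under $\nu_C$ is therefore at least
$w_C-(4w_C+2)/M$. Fix $M$ so large that, for every group $C$, we have
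$p_C^-+p_C^+<1$ and
\begin{equation}\label{eq:drain}
 \int h(\mathbf 1_C,x)\,\nu_C(dx)>(1-\eps)w_C .
\end{equation}

\emph{3. The weather.} Let $X_t=(X_t^1,X_t^2,X_t^3)$ have independent
components, where $(X_t^3)$ is a sequence of independent standard normal
variables. Each of the first two components is fractionally integrated
noise \cite{Hosking}, of the form $\sigma c_\alpha\sum_{s\ge0}a_s\xi_{t-s}$.
Here the $\xi_t$ are independent standard normal innovations,
$\sum_sa_sx^s=(1-x)^{-(1-\alpha)/2}$, and $c_\alpha$ is chosen so that the
covariance is asymptotic to $\sigma^2t^{-\alpha}$. Thus
$\Lambda=\operatorname{diag}(\sigma,\sigma,0)$.

Give the groups distinct labels $j(C)\in\{1,\dots,n'\}$, and let
$\omega>0$ be a small number, to be fixed in step 4. If $C$ has level $k$,
say that time $t$ is \emph{of type $C$} when
\[
 X_t^1\ge z_k'\qquad\text{and}\qquad|X_t^2-j(C)\omega|<\omega/2 .
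\]
A time has at most one type, and times with no type are called
\emph{normal}. At a time of type $C$, let $\re(t)$ be a step function of
$X_t^3$ having distribution $\nu_C$. At a normal time let
$\re(t)=\sum_iQ_i$. This defines a bounded function of $X_t$ which is
continuous almost everywhere and satisfies \eqref{eq:power}. The
probability that a time is normal tends to $1$ as $\sigma\to0$, so
\eqref{eq:stable} holds for small $\sigma$.

\emph{4. Non-anticipatory policies.} Let $C_1\supset\dots\supset C_m$ be a
chain of groups of levels $1,\dots,m$. Call the times in
$(x_{k-1}N,x_kN]$ \emph{phase $k$}. For each chain we define a tilted law
as in Lemma~\ref{lem:tilt}.

The first component is tilted as in Lemma~\ref{lem:tilt}(b), using $\mu$
and $w=(\sigma^{-2},0,0)$. Its shift is $V_\mu(t/N)+o(1)$ and is the same
for every chain. It contributes $(\En(\mu)+o(1))\sigma^{-2}N^\alpha$ to
$\Var Z$.

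The second component is shifted by exactly $j(C_k)\omega$ throughout phase
$k$, and is not shifted before time $1$. To raise this component by $1$ at
all times from $t_0$ to $\Theta N$, leaving earlier times unaffected, we
add $b_{t-t_0}/(\sigma c_\alpha)$ to its innovation at each such time $t$,
where $\sum_sb_sx^s=(1-x)^{-(1+\alpha)/2}$. Since
$b_s=O(s^{(\alpha-1)/2})$, the sum of the squares of these additions is
$O(\sigma^{-2}N^\alpha)$. The required shift is a sum of $m$ such steps,
each of height at most $n'\omega$ in absolute value. It therefore
contributes $O(\omega^2\sigma^{-2}N^\alpha)$ to $\Var Z$, where the implied
constant does not depend on $\omega$ or $\sigma$. As $\En(\mu)<1$, we may
fix $\omega$ and $\chi<1$ such that, for every chain and for large $N$,
\begin{equation}\label{eq:cost}
 \Var Z\le\chi\sigma^{-2}N^\alpha .
\end{equation}

For small $\sigma$ and large $N$, under the tilted law each time in phase
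$k$ is of type $C_k$ with probability uniformly close to $1$. By
\eqref{eq:drain}, we then have
$\tilde\Ex\,h(\mathbf 1_{C_k},\re(t))\ge(1-\eps)|C_k|\gamma_k$ at every
such time.

Fix a non-anticipatory policy for the stores with capacities $K'N$. Choose
the chain uniformly at random, and generate the weather from the
corresponding tilted law. The law of the history up to the end of phase
$k-1$ depends on the chain only through $C_{k-1}$. Given $C_{k-1}$ and this
history, $C_k$ is therefore uniformly distributed among the $B$ groups of
level $k$ in $C_{k-1}$.

Let $Y_k$ be the average of $E_i-s_i$ over $i\in C_k$ at the end of phase
$k$, and put $Y_0=0$. By the preceding paragraph, the same average at the
start of phase $k$ has expectation $\tilde\Ex Y_{k-1}$. Apply
\eqref{eq:basic} to phase $k$ with $v=\mathbf 1_{C_k}/|C_k|$, take
expectations, and sum over $k$. This gives
\[
 \tilde\Ex\,\U(\lfloor\Theta N\rfloor)+\tilde\Ex Y_m
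 \ge(1-\eps)N\sum_k\gamma_k(x_k-x_{k-1})-O(1).
\]
Now $Y_m\le K'N$. By \eqref{eq:gamma}, there is for large $N$ some chain
for which $\tilde\Ex\,\U(\lfloor\Theta N\rfloor)\ge c_1N$, where $c_1>0$
does not depend on the policy. Lemma~\ref{lem:tilt}(a) and \eqref{eq:cost}
give
\begin{equation}\label{eq:na}
 \limsup_{N\to\infty}\frac{-\log\Una(K'e)}{N^\alpha}\le\frac{\chi}{2\sigma^2}.
\end{equation}

\emph{5. Perfect foresight.} The capacities are now $N$. Fix an integer
$\ell>(1+\sum_k\tau(z_k))P_n/\eps$. Fix $\eps_0>0$ so small that
$\eps_1=(\ell+1)\eps_0$ satisfies
\begin{equation}\label{eq:small}
 m\eps_1\le1,\qquad \eps_1\max_k\gamma_k\le\eps,\qquad
 n'(P_n+\eta Q_n)\eps_1\le\eps .
\end{equation}
Take $\sigma$ so small that the requirements of steps 3 and 4 are met and
$\Prb(X_0^1\ge z_k'-z_k)<\eps_0/2$ for all $k$.

For an interval $\mathcal J$ of times, let $n_C(\mathcal J)$ be the number
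of times of type $C$ in $\mathcal J$. Let $\Omega_N$ be the event that, for
every interval $\mathcal J\subset[1,T_N]$,
\begin{enumerate}
\item[(A)] for each $k$, the sum of $n_C(\mathcal J)$ over the groups of
level $k$ is at most $\tau(z_k)N+\eps_0(N+|\mathcal J|)$;
\item[(B)] for each $C$, the numbers of deficits and of surpluses at times
of type $C$ in $\mathcal J$ differ from $p_C^-n_C(\mathcal J)$ and
$p_C^+n_C(\mathcal J)$, respectively, by at most $\eps_0(N+|\mathcal J|)$.
\end{enumerate}
We use Lemma~\ref{lem:upper} with $\rho^2=N^\alpha/\sigma^2$. Part (b),
applied to $X^1$, gives (A). Part (a), with $c$ small, gives (B) when
applied to the functions
$\pm\mathbf 1\{\text{type }C\}(\mathbf 1\{\text{deficit}\}-p_C^-)$ and
their analogues for surpluses, since these have mean zero under every
shift $\Lambda u$. Hence
\begin{equation}\label{eq:Omega}
 \Prb(\Omega_N^c)=O\big(T_N^2\exp(-N^\alpha/(2\sigma^2))\big).
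\end{equation}

We show that on $\Omega_N$ all demand can be met. At every time of surplus,
let every store charge as much as it can. When $\re(t)=0$, let the stores
be idle. At a deficit of type $C=\{i_0,\dots,i_1\}$, let the stores $i>i_1$
run at full power, and let each $i\in C$ supply $\theta_{C,i}P_{i_0}$,
where the proportions $\theta_{C,i}$ sum to $1$ and are chosen below. Call
$N-s_i$ the \emph{drawdown} of store $i$. We must check that it never
exceeds $N$.

Divide the horizon into segments of $N$ steps, the last of which may be
shorter. Call a complete segment \emph{calm} if at most $\eps N/P_n$ of its
times are not normal. In a calm segment, with any choice of proportions,
each store discharges at most $\eps N$. It also either becomes full at some
time, or receives at least $N$ units of charge, since $\eta Q_i\ge2$ and at
least half of the times are normal. So a drawdown which is initially at
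most $N$ is at most $\eps N$ at the end of the segment.

By (A), \eqref{eq:small} and the choice of $\ell$, any $\ell$ consecutive
complete segments include a calm one. Hence each maximal run $\mathcal J$
of segments which are not calm has length at most $\ell N$. Assign to each
group $C$ the \emph{load} $w_Cn_C(\mathcal J)$. By (A) and
\eqref{eq:small}, the loads of all the groups of level $k$ sum to at most
$(1-4\eps)NB^{m-k}$. The load of any group $C$, together with those of all
its subgroups, is therefore at most
\[
 (1-4\eps)N|C|\,(1+B^{-1}+B^{-2}+\cdots)\le(1-3\eps)N|C| .
\]
Working from level $m$ up to level $1$, we can thus divide the load of each
group among its members so that no store receives more than $(1-3\eps)N$ in
total. This division defines the proportions $\theta_{C,i}$ used during
$\mathcal J$, and is the only use made of foresight.

At any time in $\mathcal J$, the drawdown of store $i$ exceeds its value at
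the start of $\mathcal J$ by at most the maximum, over subintervals of
$\mathcal J$, of the following quantity: the energy which the store
discharges, less $\eta Q_i$ times the number of surpluses. Replace the
numbers of deficits and surpluses of each type by the nominal values in
(B). By \eqref{eq:small} the total error is at most $\eps N$. By
\eqref{eq:recover}, the types $C$ with $i>i_1$ then make no positive
contribution. Nor do the types with $i<i_0$, or the normal times. The types
with $i\in C$ contribute at most
$\sum_C\theta_{C,i}w_Cn_C(\mathcal J)\le(1-3\eps)N$.

A drawdown of at most $\eps N$ at the start of $\mathcal J$ therefore
remains at most $(1-\eps)N$ during $\mathcal J$. It remains at most $N$
during the following calm segment, at the end of which it is again at most
$\eps N$. By induction all demand is met on $\Omega_N$. It follows from
\eqref{eq:Omega} and \eqref{eq:horizon} that
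\[
 \liminf_{N\to\infty}\frac{-\log\Upf(e)}{N^\alpha}\ge\frac1{2\sigma^2}.
\]
Since $\chi<1$, comparison with \eqref{eq:na} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
When \eqref{eq:power} holds, \eqref{eq:pass} is equivalent to $I(e)\ge1$.
The behaviour of $F_t$ on a null set is immaterial.

Take a design which passes, and increase $g$ and every $Q_i$ by $\eps>0$.
Each $r_i$ in \eqref{eq:h} may then be raised by $\eta_i\eps/|S|$, so that
\eqref{eq:stable} holds and \eqref{eq:pass} continues to hold. By
Theorem~\ref{thm:main}, with capacities $(K+\eps)Ne_i$ the exponential
policy has exponent at least $(1+\eps/K)^\alpha>1$. It therefore meets the
standard for large $N$. Letting $\eps\to0$ and optimising over the design
gives $\limsup\mathcal C_N^{\mathrm{exp}}\le\mathcal C(K)$.

Conversely, take a subsequence of values of $N$, and designs meeting the
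standard with foresight, whose costs tend to
$\liminf\mathcal C_N^{\mathrm{pf}}$. The cost coefficients are positive, so
we may assume that these designs converge. Increase every coordinate of the
limit by $\eps$. For large $N$ in the subsequence, the resulting fixed
design can reproduce the rates of the $N$th design, and so meets the
standard with foresight. It must satisfy \eqref{eq:power} almost
everywhere, since otherwise $\Upf$ would be bounded away from zero. By the
last inequality of \eqref{eq:main} it has $I(e)\ge1$, and so passes the
design droughts. Letting $\eps\to0$ gives
$\mathcal C(1)\le\liminf\mathcal C_N^{\mathrm{pf}}$. The remaining
inequalities are immediate.
\end{proof}

\end{document}
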